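# Lower Bounds and Accelerated Algorithms for Communication Compression with Short-Lived Worker Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known methods that converge linearly with general compressors, while compressing every message, keep a buffer on each worker for the whole run. The NEOLITHIC algorithm of He, Huang, Chen, Yin and Yuan keeps nothing between broadcasts, but with exact gradients its bound grows like $\ln^2(1/\epsilon)$. We ask how long the workers have to remember.

Suppose the server sees only averages of $\delta$-contractive messages, and worker memory is erased at least once every $W$ broadcasts. Let $\kappa$ be the condition number and $\Lambda$ the logarithm of the inverse relative accuracy. We give an algorithm that uses $O(\delta^{-1}\Lambda(\sqrt\kappa+\ln(2+\Lambda/W)))$ rounds, plus a start-up cost. For large populations we prove that $\Omega(\delta^{-1}\Lambda\ln(2+\Lambda/(W\ln\Lambda)))$ rounds are necessary, even in dimension one and with unlimited computation. Linear convergence therefore requires $W=\Omega(\Lambda/\ln\Lambda)$. For bounded $W$, the optimal error after $T$ rounds is $\exp(-\Theta(T/\ln T))$. For generally-convex problems, memory gives no advantage over our algorithm among zero-respecting methods.

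## 1 Introduction

Compression reduces the volume that workers upload to a server, at the price of an error proportional to the transmitted vector. With heterogeneous data the local gradients do not vanish at the solution, so neither does this error. The standard remedy is for each worker to record what it has sent and to transmit corrections [2–5]. This is unavailable when workers are restarted or cannot store state, as is common in federated learning [7].

He et al. [1] proved lower bounds for compressed optimization and approached them in a different way. Their algorithm NEOLITHIC sends each gradient from scratch by *multi-step compression* (MSC), which delivers $b$ digits in $O(b/\delta)$ rounds. Workers may forget everything after each transmission. The resulting bounds hide a factor $\ln(1/\sigma)$, where $\sigma$ is the gradient noise. With exact gradients one must take $\sigma^2$ of order $\epsilon$, and this factor becomes $\ln(1/\epsilon)$. Two questions follow.

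- *Can workers that regularly lose their memory converge linearly?*
- *If not, how does the optimal complexity depend on the lifetime of their memory?*

**Table 1.** Rounds with exact gradients, up to constants, for $G=L\Delta_x$ and small $\epsilon$. Here $N_\epsilon=\sqrt{L\Delta_x/\epsilon}$, and the other symbols are defined in Section 2.

| Method | Memory | Strongly-convex | Generally-convex |
|---|---|---|---|
| Lower bound [1] | any | $\sqrt\kappa\Lambda/\delta$ | $N_\epsilon/\delta$ |
| **Lower bound (Theorem 1)** | $W$ | $\frac\Lambda\delta\ln\big(2+\frac{\Lambda}{W\ln\Lambda}\big)$ | — |
| EF21 [2] | whole run | $\kappa\Lambda/\delta$ | — |
| ADEF [5]† | whole run | — | $N_\epsilon/\delta^2$ |
| NEOLITHIC [1]‡ | $1$ | $\sqrt\kappa\Lambda^2/\delta$ | $N_\epsilon\ln(N_\epsilon)/\delta$ |
| **Ours** | any $W\ge1$ | $\frac\Lambda\delta\big(\sqrt\kappa+\ln(2+\frac\Lambda W)\big)$ | $N_\epsilon/\delta$ |

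† Starts with an uncompressed message. Running it on top of MSC replaces $\delta^2$ by $\delta$.
‡ Factors $\ln n$ are omitted.

### 1.1 Main Results

- We prove that short-lived memory rules out linear convergence in large populations. The proof is information-theoretic and does not assume that the algorithm is zero-respecting.
- We propose **LETHE** (**L**ayered **E**s**T**imates wit**H** **E**rasable memory). For constant $\kappa$ it matches our lower bound whenever $W\le\Lambda/\ln^2\Lambda$ or $W\ge\Lambda$. Its remaining term matches the lower bound of [1].
- With $W=1$, LETHE removes the factor $\ln(1/\epsilon)$ that [1] left open for generally-convex problems, in the case of exact gradients. We also show that NEOLITHIC itself cannot avoid this factor.

### 1.2 Related Work

**Compression with memory.** DIANA [3], EF21 [2], EControl [4] and ADEF [5] maintain worker states throughout the run. When $W$ is large, LETHE uses the EF21 update for as long as memory lasts.

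**Compression without memory.** MARINA [6] compresses gradient differences, but occasionally sends uncompressed gradients. CAFe [7] assumes bounded gradient dissimilarity. The constructions in [8, 9] make compressors unbiased, which leaves a variance at the solution. Lattice schemes [10] remove the dependence on gradient norms through a particular quantizer, whereas we are given the compressor. We know of no earlier lower bound in terms of the lifetime of memory.

**Variable precision.** Optimization with gradients of tunable accuracy is studied in [11, 12]. In our setting the error is relative to the transmitted vector, so the choice of that vector becomes the main issue.

**Techniques.** LETHE combines several known devices: randomized telescoping [13], which was applied to compression in [9]; binary trees of gradient differences [14]; acceleration through optimism [15, 16]; and virtual iterates [17]. The lower bound uses pointer chasing [18]. It adds up costs over time scales in the manner of cell-probe lower bounds [19].

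## 2 Problem and Assumptions

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$ from $x^{(0)}=0$. Worker $i$ knows $f_i$ exactly.

### 2.1 Problem Setup

**Function class.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. Some minimizer of $f$ satisfies $\|x^\star\|^2\le\Delta_x$. As in [1], heterogeneity is measured by $G^\star=f^\star-\frac1n\sum_if_i^\star$, where stars denote minimum values. We assume $G^\star\le G$ for a known $G\ge L\Delta_x$. Smoothness gives

$$\frac1n\sum_i\|\nabla f_i(0)\|^2\le2L\big(f(0)-f^\star+G^\star\big)\le3LG.\tag{1}$$

For $\mu>0$, put $\kappa=L/\mu$ and $\Lambda=\ln(\mu\Delta_x/\epsilon)$.

**Compressor class.** A compressor belongs to $\mathcal C_\delta$ if $\mathbb E\|C(u)-u\|^2\le(1-\delta)\|u\|^2$ for all $u$. It belongs to $\mathcal U_\omega$ if $\mathbb EC(u)=u$ and $\mathbb E\|C(u)-u\|^2\le\omega\|u\|^2$. Randomness is fresh in each round and may be shared across workers. If $C\in\mathcal U_\omega$ and $\delta=1/(1+\omega)$, then $\delta C\in\mathcal C_\delta$. All our theorems hold for both classes under this substitution.

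MSC on input $u$ sets $v_0=0$ and $v_r=v_{r-1}+C(u-v_{r-1})$. By induction [1, Lemma 2],

$$\mathbb E\|v_r-u\|^2\le(1-\delta)^r\|u\|^2.\tag{2}$$

**Definition 1 (Algorithm class $\mathcal A_W$).** An algorithm is a sequence of *sessions*.

- A session opens with a free broadcast, which fixes its number of *rounds*.
- In a round, every worker gives one vector to its compressor and sees the output. The server sees only the average of the outputs.
- The server groups consecutive sessions into *periods* of at most $W$ sessions.
- A worker's input is a function of its objective and of the broadcasts and its own compressor outputs in the current period. All workers use the same function.

The server may be randomized and has unlimited memory. Computation is unrestricted. An algorithm is *MSC-based* if $W=1$ and, in each session, every worker runs MSC on a vector computed from its objective and the broadcast.

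NEOLITHIC is MSC-based, and EF21 belongs to $\mathcal A_\infty$. Seeing only averages corresponds to all-reduce or secure aggregation. Without this restriction, the server could store the workers' states for them.

We also allow $n=\infty$. The population then consists of finitely many objectives with given frequencies. An average is the expectation over the objective and over the private, but not the shared, randomness of the compressor.

### 2.2 Complexity Metric

The complexity is a deterministic bound $T$ on the number of rounds after which the output satisfies $\mathbb Ef(\hat x)-f^\star\le\epsilon$ on every admissible instance.

## 3 Lower Bounds

**Theorem 1.** *Let $\kappa\ge4$, $\delta\le1/2$ and $d=1$, and let $\Lambda$ exceed a universal constant. There are compressors, known to the algorithm, for which every algorithm in $\mathcal A_W$ has complexity*

$$T=\Omega\left(\frac\Lambda\delta\ln\Big(2+\frac{\Lambda}{W\ln\Lambda}\Big)+\frac1\delta\ln\frac G\epsilon\right)\tag{3}$$

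*in each of the following settings (proof is in Appendix A).*

- **(a)** *$n=\infty$.*
- **(b)** *The server reads averages rounded to $b$ significant bits, where $b$ is arbitrary, and $n$ is a power of two that is sufficiently large in terms of the other parameters.*
- **(c)** *Averages are exact, $n\ge\sqrt{G/\epsilon}$ is a power of two, and the algorithm is MSC-based.*

**Influence of memory.** Each new digit of $x^\star$ can expose new information about the gradients, and later digits depend on that information to increasing precision. Workers with memory extend an old transmission, whereas workers without it must restart. For each scale $\ell$, this forces about $\Lambda/\ell$ transmissions of $\ell$ digits. Every dyadic scale beyond the reach of memory therefore costs another $\Lambda/\delta$ rounds.

**Relation to prior bounds.** For zero-respecting algorithms with exact gradients, [1, Theorems 1 and 2] gives the lower bounds $\Omega(\sqrt\kappa\Lambda/\delta)$ and $\Omega(N_\epsilon/\delta)$. Their instances use two objectives of equal frequency and fully shared randomness, so they apply to even $n$ and to $n=\infty$. They also satisfy our heterogeneity assumption. In the notation of [1, Appendix A.1], $G^\star\le L\lambda^2/8$, and $\lambda^2\le8\Delta_x$ when $\kappa\ge4$ or $\mu=0$.

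## 4 LETHE

### 4.1 Unbiased Multi-Step Compression

Suppose worker $i$ holds $u_i$. Let $Y_j$ be the average of the MSC iterates after $j\lceil2/\delta\rceil$ rounds.

> **Algorithm 1:** $\mathrm{Est}(u_i;\alpha)$, for $\alpha\in(0,1]$.
>
> 1. Set $j=\lceil\log_4(9/\alpha)\rceil$. The server draws $\tau\ge1$ with $\mathbb P(\tau=t)=2^{-t}$.
> 2. Run one MSC session of $(j+\tau)\lceil2/\delta\rceil$ rounds.
> 3. Return $Y_j+2^\tau(Y_{j+\tau}-Y_{j+\tau-1})$.

**Lemma 1.** *The output has mean $\frac1n\sum_iu_i$ and variance at most $\frac\alpha n\sum_i\|u_i\|^2$. The expected number of rounds is $O(\delta^{-1}\ln(2/\alpha))$ (proof is in Appendix B.1).*

### 4.2 The LETHE Algorithm

Let $\ell(k)$ be the largest power of two dividing $k$, and let $k'=k-\ell(k)$. The server estimates the gradient at step $k$ by correcting its estimate from step $k'$. This correction is reused for $\ell(k)$ steps. Long-lived corrections are sent more accurately, and they are rare enough to keep the average cost of a step at $O(1/\delta)$.

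> **Algorithm 2:** LETHE$(y_0,\hat g_0,N)$.
>
> Set $z_0=y_0$, $a_k=(k+1)/(128L)$ and $A_k=\sum_{t=0}^ka_t$. For $k=1,\dots,N$:
>
> 1. $w_k=z_{k-1}-a_k\hat g_{k-1}$ and $y_k=(A_{k-1}y_{k-1}+a_kw_k)/A_k$.
> 2. $\hat g_k=\hat g_{k'}+\mathrm{Est}\big(\nabla f_i(y_k)-\nabla f_i(y_{k'});\ \ell(k)^{-7}\big)$.
> 3. $z_k=z_{k-1}-a_k\hat g_k$.
>
> Return $y_N$.

In each session a worker evaluates two gradients, and it retains nothing afterwards.

**Lemma 2.** *For any fixed $y_0,\hat g_0$, Algorithm 2 uses $O(N/\delta)$ rounds in expectation and satisfies (proof is in Appendix B.2)*

$$\mathbb Ef(y_N)-f^\star\le\frac{257L}{N^2}\|y_0-x^\star\|^2+\frac{N^3}L\|\hat g_0-\nabla f(y_0)\|^2.$$

### 4.3 Multi-Stage LETHE

For $\mu>0$ we restart Algorithm 2. The stages are grouped into blocks that fit into the workers' memory, and a second tree links the starting points of the blocks. Put

$$N=\lceil46\sqrt\kappa\rceil,\quad S=\Big\lceil\log_2\frac{\mu\Delta_x}\epsilon\Big\rceil,\quad B=\max\Big\{1,\Big\lfloor\frac W{N+1}\Big\rfloor\Big\},\quad\gamma=\frac1{600\kappa N^3}.$$

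> **Algorithm 3:** Multi-stage LETHE.
>
> Set $x^{[0]}=0$. For $s=0,\dots,S-1$, let $j=\lfloor s/B\rfloor$ and compute $g^{[s]}$ as follows.
>
> - If $s=0$, set $g^{[0]}=\mathrm{Est}(\nabla f_i(0);\ \gamma\epsilon/G)$.
> - If $s=jB>0$, set $g^{[s]}=g^{[j'B]}+\mathrm{Est}\big(\nabla f_i(x^{[s]})-\nabla f_i(x^{[j'B]});\ \gamma8^{-B\ell(j)}\big)$.
> - Otherwise, worker $i$ uses a buffer $h_i$, which is zero at the start of each block. It runs MSC on $\nabla f_i(x^{[s]})-\nabla f_i(x^{[jB]})-h_i$ for $\lceil\delta^{-1}\ln(1/\gamma)\rceil$ rounds and adds the result to $h_i$. Set $g^{[s]}=g^{[jB]}+\frac1n\sum_ih_i$.
>
> Then set $x^{[s+1]}=\mathrm{LETHE}(x^{[s]},g^{[s]},N)$. Finally, return $x^{[S]}$.

If $B=1$, the algorithm is MSC-based. Otherwise each block is a period of at most $B(N+1)\le W$ sessions. In both cases it is zero-respecting.

The number of rounds depends only on the variables $\tau$. To make the budget deterministic, the server draws them all in advance, conditioned on the total number of rounds being at most twice its mean. This event has probability at least $1/2$, so conditioning at most doubles the expected suboptimality.

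## 5 Convergence Analysis

### 5.1 Strongly-Convex Scenario

**Theorem 2.** *For all $n\le\infty$, $W\ge1$, $\Lambda\ge1$ and compressors in $\mathcal C_\delta$, multi-stage LETHE has complexity (proof is in Appendix B.3)*

$$O\left(\frac\Lambda\delta\Big(\sqrt\kappa+\ln\Big(2+\frac\Lambda W\Big)\Big)+\frac1\delta\ln\frac G\epsilon\right).\tag{4}$$

**Remark 1 (Tightness).** If $W\le\Lambda/\ln^2\Lambda$, then $\Lambda/(W\ln\Lambda)\ge\sqrt{\Lambda/W}$, so the logarithms in (3) and (4) have the same order. They also do when $W\ge\Lambda$. In these ranges and in settings (a) and (c), the bound (4) is optimal among all algorithms of the class for constant $\kappa\ge4$. It is optimal among zero-respecting ones for every $\kappa\ge4$. For $W=1$ it reads

$$\Theta\left(\frac1\delta\Big(\sqrt\kappa+\ln\ln\frac{\mu\Delta_x}\epsilon\Big)\ln\frac{\mu\Delta_x}\epsilon+\frac1\delta\ln\frac G\epsilon\right).$$

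### 5.2 Generally-Convex Scenario

**Theorem 3.** *Let $\mu=0$ and $\epsilon\le L\Delta_x$. With $N=\lceil33N_\epsilon\rceil$, $y_0=0$ and $\hat g_0=\mathrm{Est}(\nabla f_i(0);\epsilon/(12N^3G))$, LETHE is MSC-based and has complexity (proof is in Appendix B.4)*

$$O\left(\frac1\delta\sqrt{\frac{L\Delta_x}\epsilon}+\frac1\delta\ln\frac G\epsilon\right).$$

The first term matches [1]. The second matches Example 1 of Appendix A.3, which for $n=\infty$ allows unlimited memory.

**Remark 2 (The logarithm in NEOLITHIC).** It is suggested in [1] that the extra factor $\ln(1/\epsilon)$ comes from the analysis. For hyperparameters chosen from the problem constants, it is inherent.

Take $n=2$, $\delta\le1/2$, $C_1=(1-\sqrt{1-\delta})I$, $C_2=I$ and $f_{1,2}=\frac L2(x\mp\sqrt{\Delta_x})^2$. With $R$ steps of MSC, the run coincides with the uncompressed run on $((1-\eta)f_1,f_2)$, where $\eta=(1-\delta)^{R/2}$. The two minimizers are at least $\eta\sqrt{\Delta_x}/2$ apart, so one of the runs has error at least $\eta^2L\Delta_x/64$. Hence $R=\Omega(\delta^{-1}\ln N_\epsilon)$ for small $\epsilon$. In addition, $\Omega(N_\epsilon)$ outer iterations are needed in the worst case even without compression [20, Theorem 2.1.7].

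## 6 Conclusion

In large populations, linear convergence under compression requires a memory lifetime of $\Omega(\Lambda/\ln\Lambda)$ broadcasts. Giving up memory altogether only replaces $\sqrt\kappa$ by $\sqrt\kappa+\ln\ln(1/\epsilon)$.

Three questions remain open. The first is the gap, at most a factor $O(\ln\ln\Lambda)$, for $\Lambda/\ln^2\Lambda<W<\Lambda$. The second is whether (3) holds for arbitrary worker programs when $n$ is finite and averages are exact. The third is the effect of gradient noise.

## A Lower Bounds

Notation in each appendix is local. We treat settings (a) and (c) together and deduce (b) at the end. TV denotes total variation distance.

### A.1 Hard Compressors

A shared coin makes each round *active* with probability $8\delta/7$. In an inactive round every output is zero. In an active round,

$$C(u)=\tfrac78u+|u|\zeta.$$

- In settings (a) and (b), a shared bias $\beta$ is uniform on $[-\frac12,\frac12]$. Each worker has $\zeta=s/4$, where the signs $s\in\{\pm1\}$ are conditionally independent with mean $\beta$. Nobody observes $\beta$ directly.
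- In setting (c), $\zeta$ is shared and uniform on $[-\frac38,-\frac14]\cup[\frac14,\frac38]$.

In both cases $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le7/64$. Thus $\mathbb EC(u)=\delta u$ and $\mathbb EC(u)^2\le\delta u^2$, which give $C\in\mathcal C_\delta$ and $C/\delta\in\mathcal U_{1/\delta-1}$.

By Markov's inequality, at most $\bar T=12\delta T$ rounds are active with probability at least $0.9$. We condition on such a pattern and on the server's coins, and delete the inactive rounds and any empty sessions and periods. What remains is a deterministic server using at most $\bar T$ rounds. Given the history, a period then evolves as follows.

*Setting (a).* Let $w_\theta$ be the frequency of workers of type $\theta$, where the type determines the objective. Given the averages from earlier sessions, a worker's input in round $r$ is a function $u_r(\theta,s_{<r})$. Define

$$(m_r,A_r)=\sum_{\theta,s_{<r}}w_\theta\prod_{j<r}\frac{1+\beta_js_j}2\,\big(u_r,|u_r|\big).$$

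The server observes

$$Y_r=\tfrac78m_r+\tfrac14A_r\beta_r.\tag{5}$$

*Setting (c).* Let $(m,A)=\sum_\theta w_\theta(u_\theta,|u_\theta|)$, where $u_\theta$ is the input to MSC. A residual $e$ becomes $e/8-|e|\zeta$, which has the sign of $-\zeta$ and magnitude at least $|e|/8$. After the first round, all nonzero residuals therefore share a sign. The averaged MSC iterates satisfy

$$Y_1=\tfrac78m+A\zeta_1,\qquad Y_{r+1}=\tfrac78m+\tfrac18Y_r+|m-Y_r|\zeta_{r+1},\tag{6}$$

and $|m-Y_r|\ge8^{-r}A$.

An *$\eta$-perturbation* of (5) replaces $m_r$ and $A_r$, evaluated along its own history, by numbers within $\eta A_r$ of them. An $\eta$-perturbation of (6) replaces $m$ and $A$ by numbers within $\eta A$ of them. In particular, multiplying each frequency by a factor in $[1-\eta,1+\eta]$ is an $\eta$-perturbation.

**Lemma 3.** *The first $k$ observations of a period and of any $\eta$-perturbation of it are within TV distance $64^k\eta$.*

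*Proof.* Assume $64^k\eta<1$. We couple the observations maximally, one round at a time. Uniform laws on sets $U,U'$ are within TV distance $|U\triangle U'|/|U|$. If $A_r$ or $A$ vanishes, both observations are zero and we use identical noise.

For (5), suppose the observations agree before round $r$. Let $\beta'_j$ be the biases of the perturbed process, and put $D_r=\sum_{j<r}|\beta_j-\beta_j'|$. Both processes use the same function $u_r$, and their weights differ by factors within $e^{\pm2D_r}$. While $D_r\le1/4$, the perturbed parameters $\tilde m_r,\tilde A_r$ are therefore within

$$(e^{2D_r}-1+\eta e^{2D_r})A_r\le e_rA_r,\qquad e_r=4(D_r+\eta),$$

of $m_r,A_r$. The observation $Y_r$ is uniform on an interval of length $A_r/4$, whose endpoints move by at most $e_rA_r$. So the coupling fails with probability at most $8e_r$. If it succeeds, then

$$A_r(\beta_r-\beta_r')=\tfrac72(\tilde m_r-m_r)+(\tilde A_r-A_r)\beta_r',$$

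and hence $|\beta_r-\beta'_r|\le4e_r$. By induction, $D_r+\eta\le17^{r-1}\eta\le1/4$ for $r\le k$. The total failure probability is at most $2\cdot17^k\eta\le64^k\eta$.

For (6), suppose the first $r\ge0$ observations agree. The next one is uniform on two intervals of total length at least $8^{-r}A/4$. Each of the four endpoints moves by at most $\frac54\eta A$. The total failure probability is at most $\sum_{r<k}20\cdot8^r\eta\le64^k\eta$. ∎

### A.2 Pointer Chasing

We need a variant of the round lower bound of [18].

**Lemma 4.** *Players $1,\dots,Q$ hold independent uniformly random maps $\pi_j:\mathbb Z_M\to\mathbb Z_M$. Let $c_0=0$ and $c_j=\pi_j(c_{j-1})+\psi_j(c_0,\dots,c_{j-1})$, with known functions $\psi_j$. The players communicate in turns on a public board. The board determines who speaks in the next turn and the message lengths, and the speakers write simultaneously. At most $H$ bits are written, and the output is a function of the board.*

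*Put $r_0=0$, and let $r_j$ be the first turn after $r_{j-1}$ in which player $j$ speaks. The probability that the protocol stops before turn $r_Q$ and outputs $c_Q$ is at most*

$$1/M+Q\sqrt{(H+Q\log_2M)/M}.$$

*Proof.* Fix any public randomness. Append $Q$ turns in which everyone speaks an empty message, so that all $r_j$ exist. Let player $j$ also write $c_j$ in turn $r_j$. Given the board, the maps remain independent, and the law of a map changes only when its owner speaks.

Let $\Pi_j$ be the board just before turn $r_j$. Let $\varepsilon_j$ be the expected TV distance from uniform of $c_j$ given $\Pi_j$. Then $\varepsilon_1=0$.

Let $Z$ consist of $\Pi_j$ and the message, if any, of player $j+1$ in turn $r_j$. The law of $\pi_{j+1}$ given $\Pi_{j+1}$ equals its law given $Z$. The law of $c_j$ given $Z$ equals its law given $\Pi_j$. Write $D(Z,a)\in[0,1]$ for the TV distance from uniform of $\pi_{j+1}(a)$ given $Z$. By Pinsker's inequality,

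$$\varepsilon_{j+1}=\mathbb ED(Z,c_j)\le\varepsilon_j+\frac1M\sum_a\mathbb ED(Z,a)\le\varepsilon_j+\Big(\frac1M\sum_aI(\pi_{j+1}(a);Z)\Big)^{1/2}.$$

The entries of $\pi_{j+1}$ are independent, so the sum of mutual informations is at most the entropy of $Z$. That entropy is at most $H+Q\log_2M$. Finally, an output produced before turn $r_Q$ is a function of $\Pi_Q$, so it equals $c_Q$ with probability at most $1/M+\varepsilon_Q$. ∎

### A.3 Proof of Theorem 1

**Example 1 (the second term).** Choose $\eta$ to be a power of two with $4\epsilon\le\eta^2G<16\epsilon$. Give the objectives $\frac L2(x\mp\sqrt{2G/L})^2$ frequencies $(1\pm v\eta)/2$, where $v$ is a random sign. Then $G^\star\le G$ and $|x^\star|^2\le32\epsilon/L\le\Delta_x$. An output that does not have the sign of $v$ has error at least $4\epsilon$.

By Lemma 3, the run is within TV distance $\bar T64^{\bar T}\eta$ of the run with equal frequencies. If this distance were at most $1/8$, the expected error would be at least $0.9\cdot\frac38\cdot4\epsilon>\epsilon$. Hence $\bar T=\Omega(\ln(G/\epsilon))$.

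**Example 2 (the first term).** Put

$$P=\Lambda^2,\quad q=\lceil10\log_2P\rceil,\quad M=2^q,\quad\rho=M^{-4},\quad K=\lfloor\Lambda/(8q)\rfloor.$$

We may assume $\bar T\le P$, since otherwise there is nothing to prove.

*(Step 1: the objectives.)* For each $t=1,\dots,K$, introduce two distinct *links*: a short link $(t-1,t)$ and a long link $(t-\ell(t),t)$. Each link $e$ carries an independent uniformly random map $\pi_e$ from $\{0,\dots,M-1\}$ to itself. Define $a_0=0$ and

$$b_t=\sum_{e=(s,t)}\pi_e(a_s),\qquad a_t=b_t\bmod M,\qquad x^\star=\sum_{t=1}^Kb_t\rho^t.$$

Let $\phi$ equal $1$ within distance $1/4$ of $M\mathbb Z$, equal $0$ at distance at least $3/4$, and be linear in between. The function $\chi_{s,a}(x)=\rho^s\phi(x/\rho^s-a)$ is $2$-Lipschitz. For every link $e=(s,t)$ and every $a$, create two types with

$$\text{derivatives }\ x\mp\tfrac14\chi_{s,a}(x),\qquad\text{frequencies }\ M^{-2}\pm2\rho^{t-s}\pi_e(a).$$

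Their total frequency is $4K/M\le1$. The remaining workers hold $x^2/2$. The frequencies of link $(s,t)$ differ from the *balanced* value $M^{-2}$ by a relative amount at most

$$2M^{3-4(t-s)}\le2M^{-(t-s)}.\tag{7}$$

Modulo $M$, the number $x^\star/\rho^s$ lies in $[a_s,a_s+1/4]$. Therefore $\chi_{s,a}(x^\star)=\rho^s\mathbf 1\{a=a_s\}$, and

$$f'(x^\star)=x^\star-\sum_{e=(s,t)}\rho^t\pi_e(a_s)=0.$$

Every local derivative has slopes in $[\frac12,\frac32]$ and magnitude at most $1/4$ at the origin. So $G^\star\le1/16$, and also $|x^\star|\le1$. The rescaled objectives $2\mu\Delta_xf_i(x/\sqrt{\Delta_x})$ are thus admissible.

In the unscaled variable, accuracy $\epsilon$ implies $\mathbb E|\hat x-x^\star|^2\le2e^{-\Lambda}$. Call a run *accurate* if $|\hat x-x^\star|<\rho^K/2$. The output of an accurate run determines all the $a_t$. Since $\rho^K\ge2^{-\Lambda/2}$, a run is accurate with probability $1-o(1)$. We fix server coins and a pattern with at most $\bar T$ active rounds for which this probability is at least $1/2$.

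All frequencies in both examples are multiples of $1/n$ in setting (c), because $\rho^{-K}$ and $2/\eta$ are powers of two not exceeding $\sqrt{G/\epsilon}$.

*(Step 2: a chain at each scale.)* Fix a power of two $\ell$ with $W\le\ell\le K/4$, and put $J=\lfloor K/(2\ell)\rfloor$. Form a chain from $0$ to $2J\ell$ as follows. For each $j<J$, take the long link $(2j\ell,(2j+1)\ell)$, followed by the $\ell$ short links leading to $(2j+2)\ell$. Call these $J$ long links *masked*.

Give each map of the chain to its own player, and make all other maps public. Every index on the chain other than $0$ has exactly one incoming chain link, and every other index has none. By induction, the values $a_t$ along the chain have the form required by Lemma 4, with $Q\le K$.

Call a period *long* if it has more than $q\ell/12$ rounds. We claim that

$$\mathbb P(\text{the run is accurate and has fewer than }J\text{ long periods})=O(1/P).\tag{8}$$

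*(Step 3: simulation by the players.)* We write the argument for (5). For (6), read $(m,A)$ in place of $(m_r,A_r)$. The shared noise is drawn publicly.

The parameters $m_r,A_r$ are linear in the frequencies. Let $A_r^0$ be the value of $A_r$ under balanced frequencies. It is public, and (7) gives $A_r^0/2\le A_r\le2A_r^0$. A speaking player writes its contributions to $m_r$ and $A_r$, rounded to multiples of $2^{-8P}A_r^0$. This takes $O(P)$ bits per round.

Within a session, the workers' inputs do not depend on that session's averages. *A whole session therefore takes one turn.* There are two ways to simulate a period.

- If all players speak, the result is a $2^{-7P}$-perturbation. By Lemma 3, the whole period is simulated with TV error at most $2^{-P}$.
- If the masked players are silent and balanced frequencies are used for them, (7) gives a $(4M^{-\ell}+2^{-7P})$-perturbation. Since $64^{q\ell/12}=M^{\ell/2}$, the first $\lfloor q\ell/12\rfloor$ rounds are simulated with TV error at most $4M^{-1/2}+2^{-P}$.

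For each period, the players first run the silent simulation until the period ends or is known to be long. If it ends, they keep it. Otherwise they discard it and enter a *full phase*. In a full phase they simulate $P^2$ independent copies of the period in parallel, with everyone speaking. They keep the first long copy and abort if there is none. A full phase takes at most $W$ turns.

Let $p$ be the probability that the true period is long. With exact samples, this procedure reproduces the true law except for aborts, which have probability $p(1-p)^{P^2}\le P^{-2}$. Adding the simulation errors gives TV error $O(P^{-2})$ per period. The error over the whole run is $O(1/P)$, for every choice of the maps.

In Lemma 4, the turns $r_j$ of masked players can occur only during full phases. Two such turns are more than $\ell\ge W$ apart, so each full phase contains at most one. A simulation with fewer than $J$ long periods therefore stops before turn $r_Q$, unless it aborts.

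At most $P^2(P^2+1)$ rounds are simulated, at $O(KP)$ bits each. Hence $H+Q\log_2M\le P^6$. Since $M\ge P^{10}$ and $K\le\sqrt P$, Lemma 4 proves (8).

*(Step 4: summing over scales.)* Let $\mathcal S$ be the set of powers of two in $[W,K/4]$. It has at most $\log_2\Lambda$ elements. By (8) and a union bound, some run has at least $K/(4\ell)$ periods longer than $q\ell/12$, simultaneously for all $\ell\in\mathcal S$.

A period of $k$ rounds is counted only at scales $\ell<12k/q$, and these scales sum to less than $24k/q$. Consequently

$$\frac{K|\mathcal S|}4=\sum_{\ell\in\mathcal S}\ell\cdot\frac K{4\ell}\le\frac{24\bar T}q.$$

Thus $\bar T=\Omega(\Lambda|\mathcal S|)$, where $|\mathcal S|\ge\log_2(\Lambda/(W\ln\Lambda))-O(1)$. Example 1 gives $\bar T=\Omega(\Lambda)$, which absorbs the $O(1)$. This proves (3) in settings (a) and (c).

**Setting (b).** We may assume $\bar T$ is at most $P+\ln(G/\epsilon)$. Draw all biases and signs in advance. By the law of large numbers there is $\eta=\eta_n\to0$ with the following property. With probability $1-o(1)$, every combination of a type and a sign sequence has empirical frequency within a factor $1\pm\eta$ of its conditional mean.

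Compare the run with the $n=\infty$ run that uses the same biases and the same rounding. While their rounded histories agree, the next averages differ by at most $2\eta A_r$. Outside $[-\sqrt\eta A_r,\sqrt\eta A_r]$, rounding thresholds are $\Omega(2^{-b}\sqrt\eta A_r)$ apart. Since (5) is uniform on an interval of length $A_r/4$, it falls within $2\eta A_r$ of a threshold with probability $O(2^b\sqrt\eta)$.

The two runs therefore agree with probability $1-o(1)$, uniformly over algorithms. Both examples rely only on probabilities of events, with constant slack, so their conclusions carry over. ∎

## B Upper Bounds

We analyze the algorithms before conditioning on the budget. It therefore suffices to reach expected error $\epsilon/2$ with the stated expected number of rounds.

### B.1 Proof of Lemma 1

Let $\bar u=\frac1n\sum_iu_i$ and $U=\frac1n\sum_i\|u_i\|^2$. By (2) and Jensen's inequality, $\mathbb E\|Y_t-\bar u\|^2\le4^{-t}U$. So $Y_t\to\bar u$ almost surely, with absolutely summable increments. Given the whole sequence $(Y_t)$, the mean of the output over $\tau$ telescopes to $\bar u$. Its variance is therefore at most

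$$\sum_{t\ge1}2^t\,\mathbb E\|Y_{j+t}-Y_{j+t-1}\|^2\le\sum_{t\ge1}2^t\cdot9\cdot4^{-j-t}U\le\alpha U.$$

The cost follows from $\mathbb E\tau=2$. ∎

### B.2 Proof of Lemma 2

The cost follows from Lemma 1 and $\sum_{k\le N}\log_2\ell(k)\le N$.

**The errors.** Write $g_k=\nabla f(y_k)$ and $V_k=\frac1n\sum_i\|\nabla f_i(y_k)-\nabla f_i(y_{k-1})\|^2$. Put $\xi_0=\hat g_0-g_0$ and $I_0=\{0,\dots,N\}$. For $j\ge1$, let $\xi_j$ be the error of the $j$-th call to Est, and let $I_j=\{j,\dots,j+\ell(j)-1\}$. Unrolling step 2 gives

$$\hat g_k-g_k=\sum_{j:\,k\in I_j}\xi_j.\tag{9}$$

The $\xi_j$ with $j\ge1$ are martingale differences, so all the $\xi_j$ are orthogonal in expectation. By Lemma 1 and Cauchy–Schwarz,

$$\mathbb E\|\xi_j\|^2\le\ell(j)^{-6}\sum_{t=j'+1}^j\mathbb EV_t\qquad(j\ge1).\tag{10}$$

**Descent.** Let $\Phi_k=f(y_k)-f^\star$. Convexity and smoothness of each $f_i$ give

$$f(y_k)-f(y_{k-1})\le\langle g_k,y_k-y_{k-1}\rangle-V_k/(2L).$$

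We also have $\Phi_k\le\langle g_k,y_k-x^\star\rangle$, $A_{k-1}(y_k-y_{k-1})=a_k(w_k-y_k)$ and $A_{k-1}/(2L)\ge16a_k^2$. Hence

$$A_k\Phi_k-A_{k-1}\Phi_{k-1}\le a_k\langle g_k,w_k-x^\star\rangle-16a_k^2V_k.\tag{11}$$

**Virtual iterates.** We charge each error, at the moment it is created, for all of its later uses. Let $c_{j,k}=\sum_{t\in I_j,\,t>k}a_t$ and

$$\tilde z_k=z_k-\sum_{j\le k}c_{j,k}\xi_j,\qquad p_k=\tilde z_{k-1}-a_kg_k.$$

By (9),

$$\tilde z_k=p_k-c_{k,k-1}\xi_k,\qquad w_k-p_k=a_k(g_k-g_{k-1})+\sum_{j:\,k-1\in I_j}(c_{j,k-1}-a_k)\xi_j.\tag{12}$$

Expanding squares gives

$$2a_k\langle g_k,w_k-x^\star\rangle\le\|\tilde z_{k-1}-x^\star\|^2-\|p_k-x^\star\|^2+\|w_k-p_k\|^2.$$

Since $p_k$ is determined before $\xi_k$ is drawn,

$$\mathbb E\|\tilde z_k-x^\star\|^2=\mathbb E\|p_k-x^\star\|^2+c_{k,k-1}^2\mathbb E\|\xi_k\|^2.$$

In (12), the coefficient of $\xi_0$ is at most $A_N$. For $j\ge1$, each coefficient of $\xi_j$ has magnitude at most $\ell(j)a_{j+\ell(j)}$, and $\xi_j$ occurs in $w_k-p_k$ for at most $\ell(j)$ values of $k$. Summing (11) and using $\|g_k-g_{k-1}\|^2\le V_k$, we obtain

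$$\begin{aligned}A_N\mathbb E\Phi_N\le{}&A_0\Phi_0+\tfrac12\|\tilde z_0-x^\star\|^2+NA_N^2\|\xi_0\|^2\\&-15\sum_{k=1}^Na_k^2\mathbb EV_k+\tfrac32\sum_{j=1}^N\ell(j)^3a_{j+\ell(j)}^2\mathbb E\|\xi_j\|^2.\end{aligned}$$

For $j'<t\le j$ we have $a_{j+\ell(j)}\le2\ell(j)a_t$. By (10), the last term is at most

$$6\sum_j\ell(j)^{-1}\sum_{j'<t\le j}a_t^2\mathbb EV_t\le12\sum_ta_t^2\mathbb EV_t,$$

because each $t$ lies in at most one interval $(j',j]$ of each dyadic length. The second line of the bound on $A_N\mathbb E\Phi_N$ is thus nonpositive.

Finally, $A_0\Phi_0\le\|y_0-x^\star\|^2/256$ and $\frac12\|\tilde z_0-x^\star\|^2\le\|y_0-x^\star\|^2+A_N^2\|\xi_0\|^2$. Dividing by $A_N=(N+1)(N+2)/(256L)$ completes the proof. ∎

### B.3 Proof of Theorem 2

Put $r_s=2^{-s}\mu\Delta_x$, so that $r_s>\epsilon$ for $s<S$. We show by induction that $\mu\mathbb E\|x^{[s]}-x^\star\|^2\le r_s$. This holds for $s=0$. Assume it holds up to some $s<S$, and let $j=\lfloor s/B\rfloor$. For $t\le u\le s$ we then have

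$$\frac1n\sum_i\mathbb E\|\nabla f_i(x^{[u]})-\nabla f_i(x^{[t]})\|^2\le4L\kappa r_t.\tag{13}$$

**Error at the start of the block.** As in (9), the error of $g^{[jB]}$ is a sum of orthogonal terms. One is the error of $g^{[0]}$, which is controlled by (1). The others come from the indices $k\ge1$ with $k\le j<k+\ell(k)$. These indices have distinct values of $\ell(k)$, and they satisfy $r_{k'B}\le4^{B\ell(k)}r_s$. By (13),

$$\frac{N^3}L\mathbb E\|g^{[jB]}-\nabla f(x^{[jB]})\|^2\le3\gamma N^3\epsilon+4\gamma\kappa N^3r_s\sum_k2^{-B\ell(k)}\le\frac{r_s}{32}.$$

**Error within the block.** Let

$$D_s=\frac{N^3}{Ln}\sum_i\mathbb E\|\nabla f_i(x^{[s]})-\nabla f_i(x^{[jB]})-h_i\|^2,$$

evaluated after the update at stage $s$. Then $D_{jB}=0$. For $s>jB$, (2) and (13) give

$$D_s\le\gamma(2D_{s-1}+16\kappa N^3r_s).$$

By induction within the block, $D_s\le r_s/32$.

**Contraction.** The two bounds give $\frac{N^3}L\mathbb E\|g^{[s]}-\nabla f(x^{[s]})\|^2\le r_s/8$. Since $257L/N^2\le\mu/8$, Lemma 2 yields

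$$\mathbb Ef(x^{[s+1]})-f^\star\le r_s/4=r_{s+1}/2.$$

Strong convexity completes the induction. The final error is at most $r_S/2\le\epsilon/2$.

**Cost.** We count in units of $O(1/\delta)$ rounds. The calls to Algorithm 2 cost $SN$, and the first estimate costs $\ln(G/(\gamma\epsilon))$. The other estimates cost at most

$$S\ln(1/\gamma)+B\sum_{1\le j\le S/B}\ell(j)=O\big(SN+S\ln(2+S/B)\big),$$

because each power of two up to $S/B$ contributes at most $S/B$ to the sum. Since $B\ge W/(2(N+1))$, we have $\ln(2+S/B)=O(N+\ln(2+S/W))$. This gives (4). ∎

### B.4 Proof of Theorem 3

By Lemmas 1 and 2 and inequality (1), the expected error is at most

$$\frac{257L\Delta_x}{N^2}+\frac{N^3}L\cdot\frac{\epsilon}{12N^3G}\cdot3LG\le\frac\epsilon2.$$

The first estimate costs $O(\delta^{-1}\ln(12N^3G/\epsilon))$ rounds in expectation, and Algorithm 2 costs $O(N/\delta)$. ∎
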